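\documentclass[11pt,fleqn]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\let\geq\geqslant
\let\leq\leqslant
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\lc}{{\sqcap}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Item}[1]{\item[\mbox{\rm (#1)}]}

\begin{document}

\title[Tropical Kirchhoff's Formula for All Minors]{Tropical Kirchhoff's Formula for All Minors and Non-Optimal Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tropical Kirchhoff formula of Jukna and Seiwert tells how the minimum weight of a matroid basis changes when one element is contracted or deleted. We extend it to arbitrary minors and to bases that are not optimal. Passing to a minor shifts the optimal value by an explicit signed sum of higher min-max and bottleneck weights. After the same shift, the number of bases below any weight threshold changes by a factor of at most $n^k$, where $k$ of the $n$ elements were removed. We determine the best possible factors, in both directions, for every rank and corank of the matroid and of the minor. This gives the exact worst-case error of the tropical formula as an estimate of Kirchhoff's arithmetic ratio for positive conductances. For two minors on the same ground set, we find the best factor in terms of the size and the connectivity of that set. Finally, no monotone function of the conductances estimates the effective conductance in all matroids of rank $r$ within a factor $o(r/\log r)$, while the minimum cut achieves the factor~$r$.
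\end{abstract}

\maketitle

\section{Introduction}

An instance of the \emph{minimum weight basis problem} consists of a matroid $M$ on a finite set $E$ and a weighting $x:E\to\RR$. Its \emph{optimal value} $\tau_M(x)$ is the least weight $x(B)=\sum_{f\in B}x(f)$ of a basis~$B$. For matroids without loops and coloops, Jukna and Seiwert~\cite[Theorem~1]{JS} proved that
\begin{equation}\label{eq:JS}
\tau_{M/e}(x)=\tau_M(x)-x\{e\}\qquad\text{and}\qquad
\tau_{M\setminus e}(x)=\tau_M(x)-x\{e\}+x[e]\,.
\end{equation}
Here $x[e]=\min_C\max_{f\in C-e}x(f)$, with $C$ ranging over the circuits through $e$, is the \emph{min-max weight} of the element $e$, and $x\{e\}=\min\{x(e),x[e]\}$ is its \emph{bottleneck weight}. The first equality is the tropical form of Kirchhoff's formula~\cite{Kirchhoff} for the effective conductance.

The equalities \eqref{eq:JS} concern a single element. They also concern only the lightest bases, whereas Kirchhoff's own formula sums over all bases. This leads to four questions.

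\begin{enumerate}
\item What replaces \eqref{eq:JS} when many elements are contracted, deleted or reweighted at once?
\item Does the formula also govern the bases that are not optimal? In particular, how far can its value be from the arithmetic one?
\item How different can two minors on the same ground set be?
\item Could some other monotone formula come much closer to the arithmetic value?
\end{enumerate}

To answer them, we assign min-max weights to \emph{sets}. Let $\rk$ be the rank function of $M$, and let
\[
\lc(F,S):=\rk(F)+\rk(S)-\rk(F\cup S)
\]
be the \emph{local connectivity} of two, not necessarily disjoint, subsets of~$E$. Informally, it counts the dimensions of $S$ that are spanned by~$F$. The \emph{connectivity} of $S$ is $\lambda(S):=\lc(E\setminus S,S)$. We define the $i$th \emph{min-max weight} of $S$, for $1\leq i\leq\lambda(S)$, and the $i$th \emph{bottleneck weight} of $S$, for $1\leq i\leq\rk(S)$, by
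\[
x[S]_i:=\min_{\substack{F\subseteq E\setminus S\\ \lc(F,S)\geq i}}\ \max_{f\in F}\ x(f)
\qquad\text{and}\qquad
x\{S\}_i:=\min_{\substack{F\subseteq E\\ \lc(F,S)\geq i}}\ \max_{f\in F}\ x(f)\,.
\]
If $S=\{e\}$, where $e$ is neither a loop nor a coloop, these are just $x[e]$ and $x\{e\}$. Theorem~\ref{thm:main} and its corollaries answer Questions~1 and~2, and Theorem~\ref{thm:conn} answers Question~3. Theorem~\ref{thm:mon} answers Question~4 for a single element, up to a logarithmic factor.

\section{Results}

Throughout, $M$ is an arbitrary matroid of rank $r$ and corank $r^*=n-r$ on a set $E$ of $n\geq 1$ elements; loops and coloops are allowed. We fix a set $S\subseteq E$, and write $T=E\setminus S$ and $\lambda=\lambda(S)$. Given a weighting $x$, we order $E$ by nondecreasing weight, with ties broken in an arbitrary fixed way.

\paragraph{Arbitrary minors}
Every partition $S=A\cup D$ gives a minor $N=M/A\setminus D$ on the ground set~$T$. Call the partition \emph{proper} if some basis of $M$ contains $A$ and avoids~$D$. Every minor on $T$ comes from a proper partition \cite[Lemma~3.3.2]{Oxley}, and then has rank $r-|A|$ and corank $r^*-|D|$.

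When $F$ runs through the initial segments of $T$, the number $\lc(F,S)$ grows from $0$ to $\lambda$ in unit steps. Let $f_i\in T$ be the element at which it reaches~$i$. Let $J(A)$ be the set of all $i$ for which $f_i$ is \emph{not} spanned by $A$ together with the elements of $T$ preceding~$f_i$. In particular, $J(S)=\emptyset$ and $J(\emptyset)=\{1,\ldots,\lambda\}$. The \emph{shift} of the partition is
\[
\Delta:=\sum_{i=1}^{\rk(S)}x\{S\}_i\ -\sum_{i\in J(A)}x[S]_i\,.
\]
We record the weights of all bases by the counting function
\[
\beta_M(x,t):=\text{the number of bases $B$ of $M$ with $x(B)\leq t$.}
\]
Finally, let $H(p,q;a,d)$ be the number of Young diagrams, the empty one included, that have at most $p$ rows and at most $q$ columns, and are covered by their first $a$ rows and first $d$ columns. For example, $H(p,q;a,0)=\binom{q+a}{a}$ for $a\leq p$, $H(p,q;0,d)=\binom{p+d}{d}$ for $d\leq q$, and $H(p,q;1,1)=pq+1$. Our main result is the following.

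\begin{thm}[Kirchhoff's formula for all minors and all bases]\label{thm:main}
Let $x:E\to\RR$ be a weighting, $S=A\cup D$ a partition with shift $\Delta$, and $N=M/A\setminus D$.
\begin{enumerate}
\Item{a} $\tau_N(x)=\tau_M(x)-\Delta$.
\Item{b} If the partition is proper, with $|A|=a$ and $|D|=d$, then for every $t\in\RR$,
\[
\frac{1}{K_1}\,\beta_M(x,t)\ \leq\ \beta_N(x,t-\Delta)\ \leq\ K_2\,\beta_M(x,t)\,,
\]
where $K_1=H(r,r^*;a,d)$ and $K_2=H(r-a,r^*-d;d,a)$.
\Item{c} For all integers $0\leq a\leq r$ and $0\leq d\leq r^*$, each inequality in {\rm (b)} is an equality between positive numbers for some matroid, proper partition, weighting and threshold.
\end{enumerate}
\end{thm}

For $S=\{e\}$, claim (a) is \eqref{eq:JS}. In general, it says that one list of $\lambda$ numbers serves all $2^{|S|}$ partitions: their optimal values exceed $\tau_{M/S}(x)$ by subset sums of this list. By Remark~\ref{rem:recover} below, the list is in turn determined by the ranks and optimal values of the minors.

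Claim (b) implies that the functions $\beta_M(x,t)$ and $\beta_N(x,t-\Delta)$ become positive at the same point $t$, which is claim~(a) again. It adds that they stay comparable from then on. Both factors are at most $n^{|S|}$ (Proposition~\ref{prop:H}), no matter how many bases there are. For an element that is neither a loop nor a coloop, the pair $(K_1,K_2)$ is $(r^*+1,r)$ under contraction and $(r+1,r^*)$ under deletion. Removing the elements one at a time does not give the right constants. For instance, after $a\leq r^*$ contractions it gives $r(r-1)\cdots(r-a+1)$ instead of $K_2=\binom{r}{a}$.

\begin{rem}
Claim (a) is the elementary part of the theorem. It rests on the fact that the greedy bases of the minors lie between those of $M/S$ and $M\setminus S$. This idea was used by Eppstein~\cite{Eppstein} for spanning trees, and by Fafianie, Kratsch and Quyen~\cite[Theorem~2]{FKQ} to shrink a matroid with unknown weights on $S$ to at most $2|S|$ elements. Such reductions keep the optimal values but discard most other bases. For claim (b) we use a recent exchange theorem of Oki and Schwarcz~\cite{OS}. We are not aware of an earlier form of (b) and (c) for general minors.
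\end{rem}

Let $\tau^{(k)}_M(x)$ be the weight of the $k$th lightest basis, or $+\infty$ if there are fewer than $k$ bases. Since $\tau^{(k)}_M(x)\leq t$ is equivalent to $\beta_M(x,t)\geq k$, claim (b) can be read as follows. For $k=1$, the two bounds coincide.

\begin{cor}
In the setting of Theorem~\ref{thm:main}(b), for every integer $k\geq 1$,
\[
\tau_M^{(\lceil k/K_2\rceil)}(x)-\Delta\ \leq\ \tau_N^{(k)}(x)\ \leq\ \tau_M^{((k-1)K_1+1)}(x)-\Delta\,.
\]
\end{cor}

\paragraph{The arithmetic formula}
For positive \emph{conductances} $y:E\to\RR_{>0}$, let $\kappa_M(y)=\sum_B\prod_{f\in B}y(f)$, where $B$ ranges over all bases. Kirchhoff's formula states that, in a graph, the effective conductance across a non-loop edge $e$ is
\[
\sigma_e(y):=\kappa_M(y)/\kappa_{M/e}(y)\,.
\]
In a general matroid we take this as the definition. Tropicalization replaces each polynomial by its largest term; see Panzer~\cite{Panzer} for a use of this approximation. The error in one polynomial can be as large as the number of bases, and hence exponential in~$n$. Theorem~\ref{thm:main} shows that, in the ratio, the two errors cancel up to a factor of at most $n^{|S|}$.

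\begin{cor}\label{cor:arith}
Let $y:E\to\RR_{>0}$ and $x=-\ln y$. In the setting of Theorem~\ref{thm:main}(b),
\[
\frac{1}{K_2}\,\exp(-\Delta)\ \leq\ \frac{\kappa_M(y)}{\kappa_N(y)}\ \leq\ K_1\exp(-\Delta)\,.
\]
Neither constant can be decreased, for any values of $r,r^*,a,d$.
\end{cor}

\begin{proof}
We have $\kappa_M(y)=\int_{\RR}\beta_M(x,t)\exp(-t)\,dt$. So it is enough to multiply the inequalities of Theorem~\ref{thm:main}(b) by $\exp(-t)$ and integrate. Sharpness is shown in Remark~\ref{rem:sharp}.
\end{proof}

\paragraph{Postoptimality}
Jukna and Seiwert~\cite[Theorem~2]{JS} derived from \eqref{eq:JS} the effect of changing one weight. Their argument now applies to any set of weights, and we also obtain a bound for all bases.

\begin{cor}
Let $x$ and $x'$ be weightings that agree outside $S$, and let $\Theta=\sum_{i=1}^{\rk(S)}\big(x'\{S\}_i-x\{S\}_i\big)$. Then $\tau_M(x')=\tau_M(x)+\Theta$, and $\beta_M(x,t)\leq n^{|S|}\beta_M(x',t+\Theta)$ for every $t\in\RR$.
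\end{cor}

\begin{proof}
Since $\tau_{M/S}(x)=\tau_{M/S}(x')$, the equality follows from Theorem~\ref{thm:main}(a) with $A=S$. For the inequality, take an $x'$-optimal basis $R$, and let $A=S\cap R$, $D=S\setminus R$ and $N=M/A\setminus D$. Then $\tau_M(x')=\tau_N(x)+x'(A)$. By Theorem~\ref{thm:main}, the minor $N$ has at least $\beta_M(x,t)/n^{|S|}$ bases of weight at most $t-\tau_M(x)+\tau_N(x)$. Adding $A$ to them gives distinct bases of $M$ of $x'$-weight at most $t+\Theta$.
\end{proof}

\paragraph{Small connectivity}
The factors in Theorem~\ref{thm:main} depend on the number of removed elements. When two minors on the same ground set are compared, this number can be replaced by the connectivity $\lambda$, which may be much smaller.

\begin{thm}[Two minors]\label{thm:conn}
Let $N$ and $N'$ be minors of $M$ on the ground set $T$. Let $m=|T|$ and $\lambda'=\min\{\lambda,\lfloor m/2\rfloor\}$. For every weighting $x$ and every $t\geq 0$,
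\[
\beta_N\big(x,\tau_N(x)+t\big)\ \leq\ \binom{m}{\lambda'}\,\beta_{N'}\big(x,\tau_{N'}(x)+t\big)\,.
\]
The factor is best possible for all integers $0\leq\lambda\leq m$.
\end{thm}

\paragraph{Monotone formulas}
For one element, Corollary~\ref{cor:arith} estimates $\sigma_e(y)$ by $\exp(-x\{e\})$, a nondecreasing function of all conductances. In graphs, $\sigma_e$ itself is nondecreasing; this is Rayleigh's law. In general matroids the law fails, as an example of Seymour and Welsh~\cite{SW} shows; see also Choe and Wagner~\cite{CW}. By a theorem of Huh, Schr\"oter and Wang~\cite{HSW}, raising \emph{one} conductance lowers $\sigma_e$ by a factor of at most~$2$. So one might still hope for a monotone formula with a constant error. We show that an almost linear error is unavoidable.

\begin{thm}[Monotone formulas]\label{thm:mon}\leavevmode
\begin{enumerate}
\Item{a} Let $e$ be a non-loop element, $y:E\to\RR_{>0}$, and let $w_e(y)$ be the least total conductance of a cocircuit containing~$e$. Then $w_e(y)/r\leq\sigma_e(y)\leq w_e(y)$.
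\Item{b} For infinitely many $r$, there is a real-representable matroid of rank $r$ on at most $4r$ elements, with a non-loop element $e$ and positive conductances $y\leq y'$, such that
\[
\sigma_e(y)\ \geq\ \frac{r}{17\log_2 r}\cdot\sigma_e(y')\,.
\]
\end{enumerate}
\end{thm}

If a nondecreasing function $\Phi$ satisfies $\Phi/K\leq\sigma_e\leq\Phi$, then $\sigma_e(y)\leq\Phi(y)\leq\Phi(y')\leq K\sigma_e(y')$. So, on the matroids in (b), every monotone formula has $K\geq r/(17\log_2r)$. Claim (a), a simple double counting, shows that $K=r$ can always be achieved. We leave the logarithmic gap open.

\paragraph{Organization}
Section~\ref{sec:prelim} collects the facts we need about minors, greedy bases and the numbers~$H$. Section~\ref{sec:lemma} constructs the encoding of bases behind Theorems~\ref{thm:main}(b) and~\ref{thm:conn}. The three theorems are proved in Sections~\ref{sec:main}--\ref{sec:mon}.

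\section{Preliminaries}\label{sec:prelim}

Undefined matroid terms can be found in Oxley~\cite{Oxley}. We write $B-U+V$ for $(B\setminus U)\cup V$, omit braces around single elements, and denote the symmetric difference by~$\sd$.

\paragraph{Minors and connectivity}
If $S=A\cup D$ is a proper partition, then the bases of $M/A\setminus D$ are the sets $B\cap T$, where $B$ is a basis of $M$ with $B\cap S=A$. By submodularity, $\lc(F,S)$ is nondecreasing in each argument. We use two standard properties of connectivity \cite[Chapter~8]{Oxley}. If $\rk^*$ is the rank function of the dual matroid, and $M'$ is a minor of $M$ on the ground set $E'$, then
\begin{equation}\label{eq:lambda}
\lambda_M(S)=\rk(S)+\rk^*(S)-|S|\qquad\text{and}\qquad \lambda_{M'}(S\cap E')\leq\lambda_M(S)\,.
\end{equation}

\begin{ex}
In the cycle matroid of a graph, let $S$ be a tree on a set $W$ of terminal vertices. Then $\lc(F,S)$ is $|W|$ minus the number of components of the spanning subgraph $F$ that meet~$W$. So $x\{S\}_i$ is the least threshold such that the edges not exceeding it join the terminals into at most $|W|-i$ groups. The number $x[S]_i$ is the same threshold when the edges of $S$ may not be used.
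\end{ex}

\paragraph{Basis exchange}
The following theorem lets us prescribe a part of the exchanged set in \emph{both} bases. The case $|X|=1$, $Y=\emptyset$ is Brualdi's symmetric exchange~\cite{Brualdi}.

\begin{prop}[{Oki and Schwarcz~\cite[Theorem~1.6]{OS}}]\label{prop:OS}
Let $B$ and $R$ be bases of a matroid, $X\subseteq B\setminus R$ and $Y\subseteq R\setminus B$. There are sets $U$ and $V$ with $X\subseteq U\subseteq B\setminus R$ and $Y\subseteq V\subseteq R\setminus B$ such that $B-U+V$ and $R-V+U$ are bases, and $|U|=|V|\leq\rk(X\cup Y)$.
\end{prop}

\paragraph{Greedy bases}
For $G,X\subseteq E$, let $G_X$ consist of all $f\in G$ that are not spanned by $X$ together with the elements of $G$ preceding~$f$.

\begin{prop}\label{prop:greedy}
Let $G,X\subseteq E$.
\begin{enumerate}
\Item{a} $G_X$ is an optimal basis of the restriction of $M/X$ to $G\setminus X$. If $X\subseteq Y$, then $G_Y\subseteq G_X$.
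\Item{b} Every initial segment $F$ of $G$ contains exactly $\lc(F,X)$ elements of $G_\emptyset\setminus G_X$.
\Item{c} The weight of the $i$th element of $G_\emptyset\setminus G_X$ is the minimum of $\max_{f\in F}x(f)$ over all $F\subseteq G$ with $\lc(F,X)\geq i$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The set $G_X$ is the output of the greedy algorithm on this matroid, and hence is optimal~\cite{Edmonds}. The inclusion holds because a larger set spans more elements.

(b) Add the elements of $F$ to $X$ in order. The rank grows exactly at the elements of $G_X$, so $|G_X\cap F|=\rk(F\cup X)-\rk(X)$. Now subtract this from $|G_\emptyset\cap F|=\rk(F)$.

(c) Replace a set $F$ by the shortest initial segment of $G$ containing it. This keeps the maximum weight and does not decrease $\lc(F,X)$. So the minimum is attained by the shortest initial segment with $\lc(F,X)\geq i$. By (b), this segment ends in the $i$th element of $G_\emptyset\setminus G_X$.
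\end{proof}

\paragraph{The numbers $H$}
They enter the proofs through claim (a) below.

\begin{prop}\label{prop:H}
Let $p,q,a,d$ be nonnegative integers.
\begin{enumerate}
\Item{a} Let $Q$ be a subset of size $p-a+d$ of a set of size $p+q$. Exactly $H(p,q;a,d)$ subsets of size $p$ of this set have at most $a$ elements outside~$Q$.
\Item{b} $H(p,q;a,d)$ is nondecreasing in $a$ and in $d$, and equals $H(p,q;\min\{a,p\},\min\{d,q\})$.
\Item{c} $1\leq H(p,q;a,d)\leq\max\{1,p+q\}^{a+d}$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Number the elements by $1,\ldots,p+q$, starting with those of~$Q$. Map a subset $\{z_1>\cdots>z_p\}$ to the diagram with row lengths $\mu_i=z_i-(p+1-i)$. This is a bijection onto the diagrams with at most $p$ rows and at most $q$ columns. If $a\geq p$, then all subsets and all diagrams are counted. If $a<p$, then the condition on the subset is $z_{a+1}\leq p-a+d$. This is equivalent to $\mu_{a+1}\leq d$, the condition on the diagram.

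Claim (b) is immediate from the definition. In (c), the empty diagram is always counted, and it is the only one when $pq=0$. Otherwise, a counted diagram is determined by the lengths of $a$ rows and $d$ columns, and each length takes at most $\max\{p,q\}+1\leq p+q$ values.
\end{proof}

\section{Main lemma}\label{sec:lemma}

We encode each basis $B$ by two bases. The first agrees on $S$ with a fixed reference basis~$R$. The second is so close to $R$ on $T$ that it can take only a few values. Exchanges between pairs of bases are a common way to compare basis polynomials; see, for example, Amini~\cite{Amini}.

\begin{lem}[Main lemma]\label{lem:main}
Let $R$ be a basis of $M$. To every basis $B$ one can assign bases $\phi(B)$ and $\psi(B)$ so that the following hold.
\begin{enumerate}
\Item{a} Every element lies in as many of the sets $\phi(B),\psi(B)$ as of the sets $B,R$. In particular, the map $B\mapsto(\phi(B),\psi(B))$ is injective, and $x(\phi(B))=x(B)+x(R)-x(\psi(B))$ for every weighting~$x$.
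\Item{b} $\phi(B)\cap S=R\cap S$ and $\psi(B)\cap S=B\cap S$.
\Item{c} $|(\psi(B)\setminus R)\cap T|\leq|(R\setminus B)\cap S|$.
\Item{d} $|(\psi(B)\sd R)\cap T|\leq\lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X=(B\setminus R)\cap S$, $Y=(R\setminus B)\cap S$ and $W=X\cup Y$. Call a pair $(U,V)$ \emph{admissible} if $X\subseteq U\subseteq B\setminus R$, $Y\subseteq V\subseteq R\setminus B$, and both $B-U+V$ and $R-V+U$ are bases. Such pairs exist by Proposition~\ref{prop:OS}. Take one with $|U|=|V|$ smallest possible, and set
\[
\phi(B):=B-U+V\qquad\text{and}\qquad\psi(B):=R-V+U\,.
\]
Claim (a) is clear, and (b) holds because $U\cap S=X$ and $V\cap S=Y$.

(c) Proposition~\ref{prop:OS} gives $|U|\leq\rk(W)\leq|X|+|Y|$. So the set $(\psi(B)\setminus R)\cap T=U\setminus X$ has at most $|Y|$ elements.

(d) Let $M'$ be the minor on $B\sd R$ obtained by contracting $B\cap R$ and deleting all elements outside $B\cup R$. The sets $B'=B\setminus R$ and $R'=R\setminus B$ are complementary bases of~$M'$. The last condition in the definition of an admissible pair says that the complementary sets $B'-U+V$ and $R'-V+U$ are bases of~$M'$. Two complementary sets are both bases of $M'$ if and only if they are both bases of its dual. Hence Proposition~\ref{prop:OS}, applied to $B'$ and $R'$, yields an admissible pair whether we use it in $M'$ or in the dual of~$M'$. (The use of the dual is also noted in~\cite{OS}.) By the minimality of $U$, we obtain
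\[
|U|\leq\rk_{M'}(W)\qquad\text{and}\qquad |U|\leq\rk^*_{M'}(W)\,.
\]
Since $W=S\cap(B\sd R)$, the relations \eqref{eq:lambda} give
\[
|(\psi(B)\sd R)\cap T|=2|U|-|W|\leq\rk_{M'}(W)+\rk^*_{M'}(W)-|W|=\lambda_{M'}(W)\leq\lambda\,.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Recall that $N=M/A\setminus D$. We omit the argument $x$ of $\tau_M$ and $\tau_N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
First apply Proposition~\ref{prop:greedy} with $G=E$. The sets $E_S\subseteq E_\emptyset$ are optimal bases of $M/S$ and of~$M$. Their difference has $\lc(E,S)=\rk(S)$ elements, and the $i$th of them has weight $x\{S\}_i$. Thus,
\[
\tau_{M/S}=\tau_M-\sum_{i=1}^{\rk(S)}x\{S\}_i\,.
\]
Now apply the proposition with $G=T$. We obtain $T_\emptyset\setminus T_S=\{f_1,\ldots,f_\lambda\}$ and $x(f_i)=x[S]_i$. Moreover, $T_S\subseteq T_A\subseteq T_\emptyset$, where $T_S$ and $T_A$ are optimal bases of $M/S$ and of~$N$. By definition, $f_i\in T_A$ holds exactly when $i\in J(A)$. Hence,
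\[
\tau_N=\tau_{M/S}+\sum_{i\in J(A)}x[S]_i=\tau_M-\Delta\,.\qedhere
\]
\end{proof}

\begin{rem}[From minors to min-max weights]\label{rem:recover}
For $0\leq j\leq\lambda$, the least optimal value of a minor on $T$ of rank $r-\rk(S)+j$ is $\tau_{M/S}+x[S]_1+\cdots+x[S]_j$. Indeed, this rank means that $|J(A)|=j$, and the min-max weights are nondecreasing. So we only need a set $A$ with $J(A)=\{1,\ldots,j\}$. Let $F$ be the initial segment of $T$ ending in $f_j$ (empty if $j=0$), and let $A$ be a basis of the restriction of $M/F$ to~$S$. Then $\lc(F,A)=0$, so $f_1,\ldots,f_j\in T_A$ by Proposition~\ref{prop:greedy}(b). Since $F\cup A$ spans $S$, no later $f_i$ lies in~$T_A$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By claim (a), $\Delta=\tau_M-\tau_N$. We apply Lemma~\ref{lem:main} twice, with different reference bases.

(i) To show $\beta_M(x,t)\leq K_1\beta_N(x,t-\Delta)$, let $R$ be the union of $A$ and an optimal basis of~$N$. Take a basis $B$ of $M$ with $x(B)\leq t$. Since $\phi(B)\cap S=A$, the set $\phi(B)\cap T$ is a basis of~$N$. Its weight is
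\[
x(B)+x(R)-x(\psi(B))-x(A)\leq t+\tau_N-\tau_M=t-\Delta\,.
\]
So $\phi(B)$ takes at most $\beta_N(x,t-\Delta)$ values.

To count the values of $\psi(B)$, consider the set $Q=D\cup(R\cap T)$ of size $r-a+d$. Its complement is $A\cup(T\setminus R)$. By parts (b) and (c) of the lemma,
\[
|\psi(B)\setminus Q|=|B\cap A|+|(\psi(B)\setminus R)\cap T|\leq|B\cap A|+|A\setminus B|=a\,.
\]
By Proposition~\ref{prop:H}(a), $\psi(B)$ takes at most $H(r,r^*;a,d)=K_1$ values. Since the pair $(\phi(B),\psi(B))$ determines $B$, the inequality follows.

(ii) To show $\beta_N(x,t-\Delta)\leq K_2\beta_M(x,t)$, let $R$ be an optimal basis of~$M$. Take a basis $I$ of $N$ with $x(I)\leq t-\Delta$, and let $B=I\cup A$. Since $\psi(B)\cap S=A$, we have $x(\psi(B))\geq x(A)+\tau_N$. Therefore,
\[
x(\phi(B))=x(I)+x(A)+\tau_M-x(\psi(B))\leq t-\Delta+\tau_M-\tau_N=t\,.
\]
So $\phi(B)$ takes at most $\beta_M(x,t)$ values.

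Let $p=r-a$ and $q=r^*-d$; hence, $|T|=p+q$. Let $a'=|A\setminus R|\leq a$ and $d'=|D\cap R|\leq d$. The set $Q=R\cap T$ has $r-(a-a')-d'=p-d'+a'$ elements. The basis $\psi(B)$ is determined by the $p$-element set $\psi(B)\cap T$. By part (c) of the lemma, this set has at most $|(R\setminus B)\cap S|=d'$ elements outside~$Q$. By Proposition~\ref{prop:H}, $\psi(B)$ takes at most $H(p,q;d',a')\leq H(p,q;d,a)=K_2$ values. Injectivity again gives the inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $p=r-a$ and $q=r^*-d$, and let $E$ be the disjoint union of sets $A$, $D$ and $T$ of sizes $a$, $d$ and $p+q$. For $P\subseteq E$ and an integer $c\geq0$, consider the $r$-element subsets of $E$ with at most $c$ elements in~$P$. If such subsets exist, they are the bases of a matroid $L(P,c)$, a truncation of the direct sum of a uniform and a free matroid.

(i) Take a set $I\subseteq T$ of size $p$, and let $M=L(A\cup(T\setminus I),a)$. By Proposition~\ref{prop:H}(a) with $Q=D\cup I$, this matroid has $K_1$ bases. Exactly one of them, namely $A\cup I$, meets $S$ in~$A$. So the partition is proper, and $N$ has a single basis. For $x=0$ and $t=0$, both sides of the left inequality equal~$1$.

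(ii) Take sets $A'\subseteq A$ and $D'\subseteq D$ of sizes $a'=\min\{a,q\}$ and $d'=\min\{d,p\}$, and a set $Q\subseteq T$ of size $p-d'+a'$. Let
\[
M=L\big(D'\cup(T\setminus Q),d'\big)\qquad\text{and}\qquad R=(A\setminus A')\cup D'\cup Q\,.
\]
Then $R$ is a basis of~$M$. The bases meeting $S$ in $A$ are the sets $A\cup I$ with $I\subseteq T$, $|I|=p$ and $|I\setminus Q|\leq d'$. By Proposition~\ref{prop:H}, their number is $H(p,q;d',a')=K_2\geq1$. So the partition is proper, and $N$ has $K_2$ bases.

Fix $\theta>0$. Give weight $-\theta$ to the elements of $S\cap R$, weight $\theta$ to those of $S\setminus R$, and weight $0$ to those of~$T$. A basis $B$ with $B\cap S\neq R\cap S$ has weight at least $x(R)+\theta$. A basis $B$ with $B\cap S=R\cap S$ contains $D'$, hence avoids $T\setminus Q$, and therefore equals~$R$. Thus $R$ is the only optimal basis of $M$, while all $K_2$ bases of $N$ are optimal. For $t=\tau_M$, both sides of the right inequality equal~$K_2$.
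\end{proof}

\begin{rem}\label{rem:sharp}
The same examples show that Corollary~\ref{cor:arith} is sharp. In (i), we have $\Delta=0$ and $\kappa_M(y)/\kappa_N(y)=K_1$. In (ii), we have $\Delta=x(R)$ and $\kappa_N(y)=K_2$, while $\kappa_M(y)\exp(\Delta)\to1$ as $\theta\to\infty$.
\end{rem}

\section{Proof of Theorem~\ref{thm:conn}}\label{sec:conn}

We first count the sets allowed by part (d) of the main lemma. Recall that $m=|T|$ and $\lambda'=\min\{\lambda,\lfloor m/2\rfloor\}$.

\begin{prop}\label{prop:ball}
For every $Q\subseteq T$ and every integer $p$, at most $\binom{m}{\lambda'}$ sets $Z\subseteq T$ satisfy $|Z|=p$ and $|Z\sd Q|\leq\lambda$.
\end{prop}

\begin{proof}
If $\lambda\geq\lfloor m/2\rfloor$, then $\binom{m}{\lambda'}\geq\binom{m}{p}$ and we are done. So let $\lambda'=\lambda\leq m/2$. We count the sets $W=Z\sd Q$ instead. Call them \emph{good}; they satisfy $|W|\leq\lambda$ and $|W\cap Q|-|W\setminus Q|=|Q|-p$.

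The subsets of any $k$-element set can be partitioned into \emph{symmetric chains}, that is, chains whose members have the sizes $s,s+1,\ldots,k-s$ for some~$s$~\cite{BTK}. Take such partitions for $Q$ and for $T\setminus Q$. The unions of a member of one chain for $Q$ with a member of one chain for $T\setminus Q$ form a grid $\{0,\ldots,u\}\times\{0,\ldots,v\}$. These grids partition the subsets of~$T$. So it is enough to show that each grid contains at least as many $\lambda$-element sets as good sets.

By symmetry, assume $u\leq v$. The set in position $(i,j)$ has size $(m-u-v)/2+i+j$. Let $h=\lambda-(m-u-v)/2$; hence, $h\leq(u+v)/2\leq v$. All good sets in the grid have the same value of $i-j$, and have $i+j\leq h$. So there are none if $h<0$, and at most $\min\{u,h\}+1$ otherwise. The $\lambda$-element sets are those with $i+j=h$. For $0\leq h\leq v$, there are exactly $\min\{u,h\}+1$ of them.
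\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
Write $N=M/A\setminus D$ and $N'=M/A'\setminus D'$ with proper partitions of~$S$. Let $Q$ be an optimal basis of $N'$, and apply Lemma~\ref{lem:main} with $R=A'\cup Q$.

Take a basis $I$ of $N$ with $x(I)\leq\tau_N(x)+t$, and let $B=I\cup A$. By part (b) of the lemma, $I'=\phi(B)\cap T$ is a basis of $N'$, and $Z=\psi(B)\cap T$ is a basis of~$N$. By part (a), restricted to $T$, the pair $(I',Z)$ determines $I$, and
\[
x(I')=x(Q)+x(I)-x(Z)\leq\tau_{N'}(x)+t\,.
\]
The size of $Z$ is the rank of $N$, and part (d) gives $|Z\sd Q|\leq\lambda$. By Proposition~\ref{prop:ball}, $Z$ takes at most $\binom{m}{\lambda'}$ values. This proves the inequality.

For sharpness, let $|S|=\lambda\leq m$, and let $M$ be the uniform matroid of rank $m$ on $S\cup T$. The connectivity of $S$ is then indeed~$\lambda$. The minor $N'=M\setminus S$ has one basis. Contracting $\lambda'$ elements of $S$ and deleting the others gives a minor $N$ with $\binom{m}{\lambda'}$ bases. So equality holds for $x=0$.
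\end{proof}

\section{Proof of Theorem~\ref{thm:mon}}\label{sec:mon}

We use the fact that cocircuits are exactly the complements of hyperplanes.

\begin{proof}[Proof of Theorem~\ref{thm:mon}(a)]
Let $C^*$ be a cocircuit through $e$ of total conductance $w_e(y)$. Let $R$ consist of $e$ and a basis of the hyperplane $E\setminus C^*$; this is a basis of~$M$. By symmetric exchange, every basis $B$ has an element $f$ such that $B-f+e$ and $R-e+f$ are bases (take $f=e$ if $e\in B$). Then $B-f$ is a basis of $M/e$, and $f\in C^*$. The pair $(B-f,f)$ determines $B$, so $\kappa_M(y)\leq w_e(y)\,\kappa_{M/e}(y)$.

For the other inequality, take a basis $I$ of $M/e$. The elements $f$ for which $I+f$ is a basis of $M$ form a cocircuit through $e$, so their total conductance is at least $w_e(y)$. Each basis of $M$ arises from at most $r$ pairs $(I,f)$. Hence, $w_e(y)\,\kappa_{M/e}(y)\leq r\,\kappa_M(y)$.
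\end{proof}

For claim (b), we connect many small uniform matroids in parallel, which makes the effective conductance large. Raising the conductances of additional generic elements then acts as a truncation, after which a typical basis completes none of the small matroids. Truncation is a known source of positive correlations in matroids (cf.~\cite{HSW}), and the block sizes are chosen as in the ``tribes'' function of Ben-Or and Linial~\cite{BL}.

\begin{proof}[Proof of Theorem~\ref{thm:mon}(b)]
Let $\ell\geq2$, $k=2^\ell$ and $r=k(\ell-1)+1$. Since $k\leq r\leq k\ell$, we have $k\geq r/\log_2r$. Write $\RR^r=\RR e\oplus V_1\oplus\cdots\oplus V_k$, where $e$ is a nonzero vector and each $V_i$ has dimension $\ell-1$. Let the \emph{block} $E_i$ consist of $2\ell-1$ generic vectors of $\RR e\oplus V_i$. Let $M_0$ be the matroid formed by $e$ and all blocks.

Any $\ell$ vectors of $E_i$ span $\RR e\oplus V_i$, and any $\ell-1$ of them are independent modulo~$e$. So the independent sets of $M_0$ are of two kinds:
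\begin{itemize}
\item sets with at most $\ell-1$ elements in every block, with or without $e$;
\item sets without $e$ that have $\ell$ elements in one block and at most $\ell-1$ in every other block.
\end{itemize}
Let $p_s$ be the number of independent sets of size $s$, and $q_s$ the number of those containing~$e$. Since $\binom{2\ell-1}{\ell}=\binom{2\ell-1}{\ell-1}$, we have $p_r=(k+1)q_r>0$.

We claim that $p_s<17q_s$ for some $s\in\{1,\ldots,r\}$. Let $z=1/8$ and $g=\sum_{j<\ell}\binom{2\ell-1}{j}z^j\geq1$. Then $\sum_s q_sz^s=zg^k$. Since $k\binom{2\ell-1}{\ell}z^\ell\leq 2^\ell4^\ell8^{-\ell}=1$, we also have
\[
\sum_{s=0}^r p_sz^s=(1+z)g^k+k\binom{2\ell-1}{\ell}z^\ell g^{k-1}\leq(2+z)g^k=17\sum_{s=0}^r q_sz^s\,.
\]
As $p_0=1$ and $q_0=0$, the claim follows. Fix such an~$s$.

Let $M$ be obtained from $M_0$ by adding a set $\Gamma$ of $r-s$ generic vectors of~$\RR^r$. It has at most $k(2\ell-1)+r\leq4r$ elements. Its bases avoiding $\Gamma$ are the bases of~$M_0$. Its bases containing $\Gamma$ are the sets $\Gamma\cup I$, where $I$ is an independent set of $M_0$ of size~$s$. Let $y_\theta$ give conductance $\theta>0$ to the elements of $\Gamma$, and conductance $1$ to all others. Comparing the lowest and the highest powers of $\theta$ in $\kappa_M(y_\theta)$ and $\kappa_{M/e}(y_\theta)$, we obtain
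\[
\lim_{\theta\to0}\sigma_e(y_\theta)=\frac{p_r}{q_r}=k+1\qquad\text{and}\qquad
\lim_{\theta\to\infty}\sigma_e(y_\theta)=\frac{p_s}{q_s}<17\,.
\]
So there are $0<\theta<\theta'$ with $\sigma_e(y_\theta)\geq k\geq r/\log_2r$ and $\sigma_e(y_{\theta'})\leq17$. The conductances $y=y_\theta$ and $y'=y_{\theta'}$ have the required property.
\end{proof}

\end{document}
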